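# Boosting versus Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ examples labeled by a disjunction of $k$ variables, greedy covering finds a consistent hypothesis with about $k\ln m$ variables, and this is optimal unless P = NP. For a majority of $k$ variables, AdaBoost guarantees $2k^2\ln m$. We ask whether some other efficient algorithm can avoid the second factor of $k$.

We first show that none can, and that even the constant 2 is optimal, assuming the randomized Exponential Time Hypothesis. More generally, for $r$-of-$k$ functions with $2r-1\le k\le 2^r$ and $r\to\infty$, the best size that can be efficiently guaranteed for a consistent weighted vote is $(8\pm o(1))\,r(k-r)\ln m$. We then show that, for majorities, no efficient algorithm can select $k^{2-\varepsilon}\operatorname{polylog}N$ of the $N$ variables from which any classifier predicts noticeably better than chance. For monotone classifiers this last result needs only NP $\ne$ RP.

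## 1 Introduction

Boosting can be viewed as an approximation algorithm. We are given $m$ examples over $N$ Boolean variables, with the promise that a vote of $k$ variables produces all the labels. We want a consistent weighted vote that uses few variables. If the hidden vote is a majority, then some variable has edge at least $1/k$ under every distribution, and AdaBoost [FS97] needs at most $\lceil 2k^2\ln m\rceil$ variables. If the hidden vote is a disjunction, greedy covering needs only about $k\ln m$.

Hatano and Warmuth [HW03] asked whether boosting can do as well as covering. They showed that AdaBoost can take $\Omega(k^2\log m)$ iterations even on disjunctions, and that boosters which exploit one-sided hypotheses remove the extra factor. They ended by asking about the use of such boosters for feature selection. Hatano and Watanabe [HWa04] later obtained $O(rk\log m)$ for $r$-of-$k$ functions. So for disjunctions the second factor of $k$ is a defect of one algorithm. It remained open whether the same is true for majorities.

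The covering bound is known to be optimal, constant included [Fei98, DS14]. The lower bounds for boosting [Fre95, KY15, AGHM21] are of a different kind. They restrict how the algorithm obtains its hypotheses, or they use samples for which no short vote exists. Sparse solutions of linear systems are hard to approximate within $2^{\log^{1-\varepsilon}N}$ [AK98, FKT15], but on the instances produced there this ratio is $k^{o(1)}$. For sparse least squares, Lin, Mirrokni and Woodruff [LMW26] give a nearly tight bound in terms of the condition number, under a small-set expansion hypothesis. For majorities we know of no earlier result that excludes votes of size $k^{1.01}\ln m$.

We prove three results. The first two assume the randomized Exponential Time Hypothesis (ETH).

- **AdaBoost is optimal for majorities.** Size $(2-\varepsilon)k^2\ln m$ cannot be achieved in time $(mN)^{k/\operatorname{polylog}k}$, although exhaustive search finds size $k$ in time about $mN^k$. For $r$-of-$k$ functions the threshold is $8r(k-r)\ln m$ (Proposition 1, Theorem 6 and Corollary 7).
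- **Other classifiers do not help.** No polynomial-time algorithm selects $k^{2-\varepsilon}\operatorname{polylog}N$ variables from which a majority can be weakly predicted by any function (Theorem 9). AdaBoost reaches any fixed accuracy with $O(k^2)$ variables.
- **The exponent 2 is NP-hard to improve for monotone classifiers.** This includes votes with nonnegative weights (Theorem 11).

We first give the upper bound. We then build pools of features from random sets of clauses, as Dinur and Manurangsi [DM18] do. Their analysis concerns one answer for each set. Our main step handles lists of answers that are longer than the number of sets by any polynomial factor. Next we turn a pool into examples by attaching shared randomness to answers that agree, an idea going back to Lund and Yannakakis [LY94]. Finally we treat feature selection.

## 2 A greedy algorithm between covering and boosting

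Instances lie in $\{0,1\}^N$ and labels in $\{\pm1\}$. An *$r$-of-$k$ function* equals $+1$ iff at least $r$ of $k$ specified variables are 1. A *majority* has $k=2r-1$. A *vote* predicts $+1$ iff $w\cdot x\ge\tau$, where the weights may have either sign. Its *size* is the number of nonzero weights.

The following bound has the order obtained in [HWa04]. We use the potential of RankBoost [FISS03] to get the constant.

**Proposition 1.** *Let $2\le r<k$. Given $m$ examples consistent with an $r$-of-$k$ function, a consistent vote of size at most $\lceil 8r(k-r+1)\ln m\rceil$ can be found in polynomial time.*

*Proof.* Put $p=r/k$, $q=(r-1)/k$ and $\lambda=\sqrt{p(1-q)/(q(1-p))}$. Let $c(x)$ count, with repetitions, the chosen variables that are 1 on $x$. In each iteration choose the variable that minimizes
$$\Phi=\sum_{x\text{ positive}}\lambda^{-c(x)}\cdot\sum_{x\text{ negative}}\lambda^{c(x)}.$$
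Variable $j$ multiplies $\Phi$ by $(1-p_j+p_j/\lambda)(1-q_j+\lambda q_j)$, where $p_j$ and $q_j$ are its weighted frequencies in the two sums. Over the $k$ relevant variables, $p_j$ averages at least $p$ and $q_j$ at most $q$. By the AM–GM inequality, applied to each factor, some variable has multiplier at most
$$(1-p+p/\lambda)(1-q+\lambda q)=\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^2=\cos^2\varphi\le e^{-\varphi^2},$$
where
$$\varphi=\int_q^p\frac{du}{2\sqrt{u(1-u)}}\ge\frac1{2\sqrt{r(k-r+1)}}.$$
Initially $\Phi\le m^2/4$, so $\Phi<1$ after the stated number of iterations. Then every positive example has a larger count than every negative one. $\square$

ETH states that no randomized algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ [IPZ01]. The quasi-linear PCP theorem [BS08, Din07] maps such a formula, in polynomial time, to one with $n\operatorname{polylog}n$ clauses. Satisfiable formulas stay satisfiable. Unsatisfiable ones become *far*, meaning that every assignment violates a fixed positive fraction of the clauses. Thus ETH gives a constant $c_0$ such that

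$(\ast)$ *no randomized algorithm distinguishes satisfiable from far formulas with $n$ clauses in time $2^{O(n/\ln^{c_0}n)}$.*

We call the variables of a formula *bits*. Throughout, $n$ is large compared with all fixed parameters. A hypothetical algorithm is always stopped at its time bound, since we may run it on inputs that violate its promise.

## 3 Pools in which small sets of features share little

A *pool* has $K$ *groups* and a family of *blocks*. Each block is a set of $d\ge2$ groups, and each group lies in $R$ blocks. The pool comes with an efficiently samplable random partition of the groups into blocks, in which each block occurs with probability $1/R$.

Each *feature* $f$ belongs to one group $g(f)$ and has a *view* at every block containing $g(f)$. The pair (block, view) is a *cell* of $f$. So every feature has $R$ cells, and different features may share cells.

- The pool is *solvable* if one feature can be chosen from each group so that, at every block, the $d$ chosen features have the same view.
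- The pool is *$(T,\delta)$-expanding* if, in every nonempty set of at most $T$ features, a member shares on average at most $\delta R$ of its cells with other members.

In an expanding pool every set of at most $T$ features can be *peeled*. We remove a member that shares at most $\delta R$ cells, place it last, and repeat. In the resulting order each feature shares at most $\delta R$ cells with earlier ones. The first feature that has a given cell *owns* it.

Fix $d$ and $\delta$. Take a formula with $n$ clauses, and a multiple $\kappa$ of $d$ with $2d\le\kappa\le n^{1/(8d)}$. Put
$$s=\lceil\ln^6n\rceil,\qquad b=\lceil n^{1/3}\rceil,\qquad T_0=\lfloor n^{1/8}\rfloor,\qquad L=\frac{n\ln^7n}{\kappa}.$$
The groups are $1,\dots,\kappa$, every $d$-set is a block, and the partition is uniformly random. Thus $R=\binom{\kappa-1}{d-1}$.

For each clause, independently, draw a sequence of $s$ independent sets of groups. Each set is empty with probability $1/2$ and is otherwise a uniform $(d-1)$-set. A group *sees* the clause if it lies in one of these sets. It sees a bit if it sees a clause containing that bit.

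The features of a group are the assignments to the bits it sees that satisfy the clauses it sees. A feature sees whatever its group sees. Its view at a block is its restriction to the bits seen by all groups of that block. By the Chernoff bound, with probability $1-o(1)$ no group sees more than $2nsd/\kappa$ clauses. We abort otherwise, so there are at most $2^L$ features.

Finally, color the features of each group greedily with $(3n+1)^{3b}$ colors, so that features of the same color differ in more than $3b$ bits. Keeping one color in each group gives a pool. Running through all choices gives a list of at most $(3n+1)^{3b\kappa}\le2^L$ pools. If the formula is satisfiable, then the restrictions of a satisfying assignment make one of these pools solvable.

**Lemma 2.** *If the formula is far, then with probability $1-o(1)$ every pool in the list is $(T_0,\delta)$-expanding.*

The proof extracts an expanding graph in the manner of [KS96]. It then merges components in phases, as is done for sampled colored edges in [GKP17].

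*Proof.* Suppose that a set $V_0$ of at most $T_0$ features violates the condition in some pool.

*Extracting a graph.* For each cell shared by $u\ge2$ members of $V_0$, pair these members into $\lfloor u/2\rfloor\ge u/3$ disjoint edges, marked with the block of the cell. This gives more than $\delta R|V_0|/3$ edges, and the edges at any vertex have distinct marks. An edge is *inner* if its ends belong to the same group, and *cross* otherwise. Keep only the more frequent kind.

Let $\beta=\delta/(6\ln n)$. Choose a minimal nonempty $V\subseteq V_0$ that spans more than $\beta R|V|\ln|V|$ edges. Such a set exists because $V_0$ qualifies, and it has $|V|\ge2$. Split $V$ into nonempty sets $U,U'$ with $|U|\le|U'|$. By minimality, the number of edges between them is at least
$$\beta R\Big(|U|\ln\frac{|V|}{|U|}+|U'|\ln\frac{|V|}{|U'|}\Big)\ge2\beta R\frac{|U||U'|}{|V|}\ge\beta R|U|.\tag{1}$$

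Now forget the assignments. A *pattern* is a multigraph on between 2 and $T_0$ abstract vertices, with groups on its vertices and blocks on its edges as above. Its edges are all of one kind, and every set $U$ of at most half its vertices has at least $\beta R|U|$ outgoing edges. The number of patterns is at most
$$T_0\,\kappa^{T_0}(T_0+1)^{T_0R}\le2^b/n.$$
The family of patterns does not depend on the random sets.

*Walking on a fixed pattern.* The sets of one clause drive a walk from every vertex. On reading a set $J$, a walk at $f$ follows the edge marked $J\cup\{g(f)\}$ if there is one, and otherwise stays at $f$.

This chain is symmetric and stays put with probability at least $1/2$. It takes each incident edge with probability $1/(2\binom{\kappa}{d-1})\ge1/(4R)$. By (1) its conductance is at least $\beta/4$. The conductance bound of [SJ89] then says that its $j$-step transition probabilities are within $(1-\beta^2/32)^j$ of uniform.

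Hence, from any start, after $O(\ln^3n)$ steps the walk is outside a given set of at most half the vertices with probability at least $1/4$. In a *phase* of $O(\ln^4n)$ steps, it visits the complement of that set except with probability $n^{-3}$. The $s$ sets suffice for $1+\lceil\log_2T_0\rceil$ phases.

In the first phase, start a walk from every vertex. Partition the vertices according to the endpoints of their walks, and call the common endpoint the *root* of the part. In each later phase, start a walk from the root of every part that contains at most half the vertices. Merge that part with the first other part that the walk visits. A merged part keeps one of its old roots, chosen by a fixed rule.

Call the clause *good* for the pattern if every walk of the first phase moves, and every later walk visits another part. For a good clause each later phase reduces $j$ parts to at most $\lceil j/2\rceil$, so a single part remains at the end.

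Each phase uses fresh sets, so a clause is bad with probability at most $1/(2n)$. The clauses are independent. Thus a fixed pattern has $b$ or more bad clauses with probability at most $\binom nb(2n)^{-b}\le2^{-b}$. With probability at least $1-1/n$, every pattern has fewer than $b$ bad clauses. Assume this, and return to the pattern of $V$.

*Agreement.* We claim that if a bit occurs in a good clause, then all features of $V$ that see this bit give it the same value.

Suppose that a walk driven by this clause moves away from a feature $f$ that sees the bit. All groups of the block $J\cup\{g(f)\}$ see the bit, so it is part of the shared view. The next feature therefore sees the bit and gives it the same value.

If the edges are cross, every move lands in a group of $J$, so every root sees the clause. If they are inner, then $V$ lies in one group by (1), and we may assume that this group sees the bit. In both cases all roots see the bit.

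After the first phase, every member of a part that sees the bit agrees with the root of that part. Merging preserves this property, since the visited vertex agrees with both roots. One part remains, which proves the claim.

*The contradiction.* If the edges are inner, two distinct features of $V$ differ only on bits of bad clauses. There are fewer than $3b$ such bits, which contradicts the coloring.

If the edges are cross, give each bit of a good clause its common value. Every good clause is seen, and hence satisfied, by some feature of $V$. So this assignment violates fewer than $b=o(n)$ clauses, and the formula is not far. $\square$

A product, as used for codes in [DMS03], makes the number of groups large compared with the logarithm of the number of features. In the *$t$-th power* of a pool, groups and features are $t$-tuples of the original ones. A block is obtained by fixing all coordinates but one, say $j$, and letting that coordinate range over an original block $B$. The view of $(f_1,\dots,f_t)$ at this block consists of all $f_i$ with $i\ne j$, together with the view of $f_j$ at $B$.

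Each group now lies in $tR$ blocks. To sample a partition, choose $j$ uniformly and apply one original partition along coordinate $j$. Powers of solvable pools are solvable.

**Lemma 3.** *The $t$-th power of a $(T,\delta)$-expanding pool is $(T^{\delta t},2\delta)$-expanding.*

*Proof.* Let $f$ be uniform in a set $V$ with $|V|\le T^{\delta t}$. Its *$j$-line* consists of the members of $V$ that agree with $f$ outside coordinate $j$. By the chain rule for entropy,
$$\sum_j\mathbb E\ln|j\text{-line of }f|=\sum_jH\big(f_j\mid (f_i)_{i\ne j}\big)\le H(f)\le\delta t\ln T.$$
So at most a $\delta$ fraction of the pairs $(f,j)$ have lines longer than $T$. Cells in direction $j$ are shared only within a $j$-line. On a line of length at most $T$, the average shared fraction is at most $\delta$. $\square$

**Proposition 4.** *Fix $d\ge2$, $C\ge1$ and $\delta\in(0,1/2)$, and put $a=\min\{1/(8d),\delta/(20C)\}$. Fix any $t\ge1$. Given a formula with $n$ clauses and a multiple $\kappa$ of $d$ in $[2d,n^a]$, one can construct in randomized time $2^{O(L)}$ a list of at most $2^L$ pools. Each has $K=\kappa^t$ groups, $R=t\binom{\kappa-1}{d-1}$, and $2^{O(L)}$ features. With probability $1-o(1)$:*

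- *if the formula is satisfiable, some pool is solvable;*
- *if it is far, every pool is $(K^C,\delta)$-expanding.*

*Proof.* Apply Lemmas 2 and 3 with $\delta/2$, and note that $\kappa^C\le T_0^{\delta/2}$. $\square$

## 4 Lower bounds for learning $r$-of-$k$ functions by votes

Fix a small $\delta>0$ and let $d=\lceil\delta^{-2}\rceil$. Consider a pool with a large number $K$ of groups, and an integer $r$ with $\delta K\le r\le0.6K$. In this section $O(\delta)$ hides absolute constants.

There is one variable $x_f$ for each feature. Put $r_{+1}=r$ and $r_{-1}=r-1$. The distribution $P_y$ of the instances with label $y$ is defined as follows.

1. Draw a partition of the groups into blocks.
2. Assign to these blocks, in random order, integers $u_B\in\{\lfloor r_yd/K\rfloor,\lceil r_yd/K\rceil\}$ with sum $r_y$.
3. For every cell whose block $B$ is in the partition, independently draw a uniform $u_B$-subset of $B$.
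4. Each feature $f$ has exactly one such cell. Set $x_f=1$ iff the subset of that cell contains $g(f)$.

Then $\mathbb E x_f=r_y/K$. If the pool is solvable, exactly $r_y$ of the $K$ chosen features equal 1. In that case the labels are given by an $r$-of-$K$ function.

**Lemma 5.** *If the pool is $(T,\delta)$-expanding, then every vote of size at most $T$ errs, under $P_{+1}$ or under $P_{-1}$, with probability at least*
$$\Big(\frac{\delta}{2K}\Big)^{1+1/\delta}\exp\Big(-\frac{(1+O(\delta))\,T}{8r(K-r)}\Big).$$

*Proof.* Let the vote have weights $w\ne0$, support $V$ and threshold $\tau$; the case $w=0$ is trivial. Put $\theta=(r-\frac12)/K$. Take $y=+1$ if $\tau\ge\theta\sum_fw_f$, and $y=-1$ otherwise. The vote errs on label $y$ whenever
$$Z:=y\sum_fw_f(x_f-\theta)<0.$$

We modify $P_y$ into a distribution $Q$ with
$$\mathbb E_Qx_f=\theta-\frac{y\delta\operatorname{sign}(w_f)}{2K}\qquad(f\in V).$$
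Then $\mathbb E_QZ=-\delta\|w\|_1/(2K)$. Since $Z\ge-\|w\|_1$, this gives $Q(Z<0)\ge\delta/(2K)$. The required changes $\mu_f$ of the means satisfy $|\mu_f|\le(1+\delta)/(2K)$.

Peel $V$. At each cell owned by $f$, change the probability that the subset contains $g(f)$ from $\pi=u_B/d$ to $\pi+\lambda_f$. Keep the conditional distributions given this event and given its complement. The inclusion probability of every other group of the block then changes by $-\lambda_f/(d-1)$.

Each cell of a feature is used with probability $1/R$. So the means change by $M\lambda$, where $M$ is triangular, has diagonal entries at least $1-\delta$, and has off-diagonal absolute row sums at most $\delta$. The solution of $M\lambda=\mu$ therefore satisfies
$$\|\lambda\|_\infty\le\frac{\|\mu\|_\infty}{1-2\delta}\le\frac{1+O(\delta)}{2K}.$$

We have $|\pi-\theta|\le2\delta^2$. Hence $\pi(1-\pi)=(1\pm O(\delta))\,r(K-r)/K^2$, and the modified probabilities lie in $(0,1)$. By Taylor expansion, the $(1+\delta)$-th moment of the likelihood ratio at one modified cell is
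$$\pi\Big(1+\frac{\lambda_f}{\pi}\Big)^{1+\delta}+(1-\pi)\Big(1-\frac{\lambda_f}{1-\pi}\Big)^{1+\delta}\le1+\frac{\delta(1+O(\delta))\lambda_f^2}{2\pi(1-\pi)}.$$

Given steps 1 and 2, the cells are independent, and at most $T$ of those in use are modified. Thus, on the space of all random choices,
$$\mathbb E_{P_y}(Q/P_y)^{1+\delta}\le e^{\delta E},\qquad E=\frac{(1+O(\delta))\,T}{8r(K-r)}.$$
Hölder's inequality gives $Q(Z<0)^{1+\delta}\le e^{\delta E}P_y(Z<0)^\delta$, and the lemma follows. $\square$

**Theorem 6.** *Assume ETH and let $c=c_0+7$. Fix $\varepsilon\in(0,1)$ and a function $k=k(r)$, computable in time polynomial in $r$, with $2r-1\le k\le2^r$. No randomized algorithm with running time $(mN)^{r/\ln^cr}$ has the following property for all large $r$. Given any $m$ examples consistent with an $r$-of-$k$ function, it finds with probability at least $1/2$ a consistent vote of size at most*
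$$(8-\varepsilon)\,r(k-r)\ln m.$$

*Proof.* Choose $\delta$ small compared with $\varepsilon$, and use Proposition 4 with $C=4$ and $t=1$. For a formula with $n$ clauses, set
$$r=\lfloor\delta n^a\rfloor,\qquad q=\lceil\delta k/r\rceil,\qquad K=\kappa=d\lfloor k/(qd)\rfloor.$$
Then $\delta K\le r\le0.6K$ and $K\le n^a$. Either $q=1$ or $qr\le2\delta k$, and in both cases
$$q(K-r)\ge(1-4\delta)(k-r).\tag{2}$$

Let $m_0=(kn)^D$, where $D\ge1/\delta$ is a large integer constant. For each pool in the list, draw a *base sample* of $m_0$ examples from each of $P_{+1}$ and $P_{-1}$. Make $q$ copies of it on disjoint sets of variables, with every example equal to zero outside its own copy. Add $k-qK$ variables that are always zero. The resulting sample has $m=2qm_0$ examples, and $\ln m\le(1+\delta)\ln m_0$.

Run the supposed algorithm on the sample of each pool. Accept if it ever returns a consistent vote of the stated size.

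If a pool is solvable, then the chosen features in all copies, together with the added variables, define an $r$-of-$k$ function that is consistent with its sample. So satisfiable formulas are accepted with probability at least $1/2-o(1)$.

Suppose instead that all pools are $(K^4,\delta)$-expanding. Let
$$T=\lfloor(8-\varepsilon/2)\,r(K-r)\ln m_0\rfloor.$$
Since $\ln m_0=O(K)$, we have $T\le K^4$. By Lemma 5, each vote of size at most $T$ errs on one of the two labels with probability at least
$$(\delta/2K)^{1+1/\delta}\,m_0^{-1+\varepsilon/32}\ge n^3/m_0,$$
provided $D$ is large enough. It is therefore consistent with the base sample with probability at most $e^{-n^3}$.

There are at most $2^{(T+1)^2}$ threshold functions on $T$ Boolean variables. So, over all pools, there are at most $2^{O(LT+T^2)}\le e^{n^2}$ such votes. With probability $1-o(1)$, none is consistent with its base sample.

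A vote consistent with the whole sample must then use more than $T$ variables in each copy. By (2) its size is at least
$$(8-\varepsilon/2)\,\frac{1-4\delta}{1+\delta}\,r(k-r)\ln m>(8-\varepsilon)\,r(k-r)\ln m.$$
So far formulas are accepted with probability $o(1)$.

Finally, $mN=2^{O(L)}$ and $L\le n\ln^7n/r$. The total time is $2^{O(Lr/\ln^cr)}=2^{O(n/\ln^{c_0}n)}$, which contradicts $(\ast)$. $\square$

**Corollary 7.** *Assume ETH and fix $\varepsilon>0$. No polynomial-time algorithm finds consistent votes of size $(2-\varepsilon)k^2\ln m$ for majorities of $k$ variables, for all large odd $k$. This holds even for samples with $N\le m$.*

*Proof.* For $k=2r-1$ we have $8r(k-r)=2(k^2-1)$, so the first statement follows from Theorem 6.

For the second, repeat that proof with these parameters. Let $\kappa$ be the largest multiple of $d$ below $n^a$, and let $t$ be a constant for which $K=\kappa^t\ge n$. Take $r=\lfloor K/2\rfloor+1$, $q=1$ and $m_0=\max\{N,\lceil2^L\rceil\}$. Still $T\le K^4$. There are $e^{\operatorname{poly}(n)}$ votes to exclude, while $m_0^{\varepsilon/32}$ is superpolynomial, so the union bound holds. The total time is $2^{O(L)}$. $\square$

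## 5 Lower bounds for feature selection

The restriction to votes in Corollary 7 is necessary. By covering the pairs of oppositely labeled examples, one finds $O(k\ln m)$ variables on which *some* function is consistent with the sample [AGHM21]. We now show that such variables can be useless on new examples.

Fix $\varepsilon\in(0,1)$ and any constant $c$. A *selector* receives a large odd $k$, and random examples from an arbitrary distribution labeled by a majority of $k$ of the $N$ variables. It runs in time polynomial in $N$. With probability at least $1/2$ it must output at most $k^{2-\varepsilon}\ln^cN$ variables on which some function has error at most $\frac12-k^{-\varepsilon/4}$. It need not find that function.

Let $A$ be a matrix with entries in $\{-1,0,1\}$. Its rows are divided into $K$ groups, with $K$ large, and each row has at most $K$ nonzero entries. Call $A$ *solvable* if one row can be chosen from each group so that the chosen rows sum to zero. Put
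$$D=\lceil48/\varepsilon\rceil,\qquad\sigma=K^D,\qquad M=K\sigma+1,\qquad k=2KM+1.$$
Then $k\le5K^2\sigma$, $\;K^6\le k^{\varepsilon/8}$ and $k^2K\le K^{2D+6}$.

To draw an example, choose the label $y$ uniformly. For each column $i$, independently choose an integer $\xi_i\in[-\sigma,\sigma]$ with probability proportional to $(\sigma+1-|\xi_i|)^2$. Row $f$ has $2M$ variables, namely the indicators of
$$y+(A\xi)_f\ge j\qquad(-M<j\le M).$$
Add one variable that is always zero.

Row $f$ contributes exactly $M+y+(A\xi)_f$ ones. If $A$ is solvable, the chosen rows contribute $KM+Ky$ ones. The label is then the majority of their variables and the added one.

**Lemma 8.** *Let $V$ be a set of at most $k^{2-\varepsilon}K$ rows, and let $z$ be an integer vector with $\|z\|_\infty\le K^3$. If $(Az)_f=2$ for all $f\in V$, then every function of the variables of $V$ has error greater than $\frac12-k^{-\varepsilon/4}$. If only $(Az)_f\ge2$ on $V$, the same holds for every monotone (nondecreasing) function.*

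*Proof.* We may assume that $z$ vanishes outside the at most $K|V|$ columns that meet $V$. Let $p$ be the distribution of one $\xi_i$. Its normalizing sum is at least $\frac23(\sigma+1)^3$, so
$$\sum_u\big(\sqrt{p(u)}-\sqrt{p(u-1)}\big)^2\le3/\sigma^2.$$
The Hellinger distance $\|\sqrt P-\sqrt Q\|_2$ bounds total variation, and its square is subadditive over independent coordinates. So the total variation distance between $\xi$ and $\xi+z$ is at most
$$K^3\sqrt{3K|V|}/\sigma\le9K^6k^{-\varepsilon/2}\le9k^{-3\varepsilon/8}.$$

In the first case, the variables of $V$ computed from $(-1,\xi+z)$ equal those computed from $(+1,\xi)$. In the second case they are at least as large. Either way, a function $H$ of the stated kind satisfies
$$\Pr[H=+1\mid y=-1]\ge\Pr[H=+1\mid y=+1]-9k^{-3\varepsilon/8}.$$
Its error is therefore at least $\frac12-5k^{-3\varepsilon/8}$. $\square$

**Theorem 9.** *Under ETH there is no selector, for any $\varepsilon$ and $c$.*

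*Proof.* Use Proposition 4 with $d=2$, $\delta=1/4$ and $C=2D+6$. Let $\kappa$ be the largest even number below $n^a$, and choose a constant $t$ with $K\ge n^c$. Then $4\le R\le K$.

For each pool, let $A$ have a row for every feature and a column for every cell. The entry is zero unless the feature has the cell. In that case it is $+1$ or $-1$, according to which of the two groups of the block contains the feature. A solvable pool gives a solvable matrix. Also $N=2^{O(L)}$, so $\ln^cN\le K$.

Run the selector for each pool, and let $V$ be the set of rows whose variables it selects. Accept if some output obeys the size bound and peeling gets stuck on $V$. This never happens for a $(K^C,1/4)$-expanding pool.

Suppose that $V$ can be peeled. Go through its features in order, and set $z\in\{-1,0,1\}$ on the cells that each one owns. The cells already set contribute at most $R/4$ to $|(Az)_f|$, and at least $3R/4$ cells are free. So we can make $(Az)_f=2$. By Lemma 8 the selector has then failed.

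Hence satisfiable formulas are accepted with probability at least $1/2-o(1)$, and far formulas with probability $o(1)$. The time is $2^{O(L)}$, which contradicts $(\ast)$. $\square$

## 6 NP-hardness for monotone classifiers

A *monotone selector* is a selector whose variables must admit a monotone function with the required error. To rule it out we only need the inequality case of Lemma 8, and this permits a reduction of polynomial size. We rebuild long objects from short lists of their fingerprints, joining two at a time. We take the idea of extending two short labels to one long label from recent work on lattice and coding problems [SVP26].

We reduce from exact cover. The input is a family of $n$ subsets of a universe of at most $n$ elements, and the question is whether some subfamily partitions the universe. Pad with empty sets so that $n$ is a large power of two. Take a prime $q\in[n^8,2n^8]$. Read the indicator vectors of the sets and of the universe as polynomials $S_1,\dots,S_n,U$ of degree less than $n$ over $\mathbb F_q$. An exact cover exists iff $U$ is a subset sum of the $S_i$.

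For $p\in\mathbb F_q$, define the linear map $h_p(P)=(P(p),P'(p),\dots,P^{(\ell)}(p))$. Kalev and Ta-Shma [KT22] proved the following for $15\le\ell+1\le n\le q$. Any $j\le T$ distinct polynomials of degree less than $n$ have, on average over $p$, at least $(1-\zeta)j$ distinct images, where
$$\zeta=\frac{n(\ell+2)}{2q}\,(qT)^{1/(\ell+2)}.$$
We take $K=(n-1)q^2+n$ and $T=K^{2D+6}$. A sufficiently large constant $\ell$ gives $\zeta\le n^{-5}$.

Let $\mu$ be a nonnegative measure on at most $T$ polynomials, ordered by decreasing weight. *Decode* a value at $p$ as the first polynomial that has this image, or as 0 if there is none. Of the first $j$ polynomials, on average at most $\zeta j$ are not recovered from their own images. Summation by parts gives
$$\mathbb E_p\,\mu\{P:\ h_p(P)\text{ is not decoded as }P\}\le\zeta\|\mu\|_1.\tag{3}$$

Take a complete binary tree with $n$ leaves. The $K$ groups of rows of $A$ are as follows.

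- Leaf $i$ is a group with two rows, $P=0$ and $P=S_i$. The *output* of such a row at $(p,p')$ is $(h_pP,h_{p'}P)$.
- Each inner node $v$ has a group $(v,p,p')$ for every $p,p'\in\mathbb F_q$. Its rows are the tuples $(a,a',b,b')\in(\mathbb F_q^{\ell+1})^4$, with output $(a+b,a'+b')$. At the root we keep only the rows with $a+b=h_p(U)$.

A *link* compares a quantity in one group with a quantity in a second, possibly equal, group. There are two kinds.

1. In $(v,p,p')$, the pair $(a,a')$ is compared with the output of the left child at $(p,p')$. Likewise $(b,b')$ is compared with the output of the right child.
2. The pair $(a',b')$ in $(v,p,p')$ is compared with $(a,b)$ in $(v,p',p'')$, for every $p''$.

There is a column for each link and each possible value of the compared quantity. It gets $+1$ from the rows with that value at the first end, and $-1$ from those at the second end. The two contributions are added if both apply.

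The matrix has polynomial size and at most $K$ nonzero entries in each row. If an exact cover exists, the images of its partial sums show that $A$ is solvable.

**Lemma 10.** *If there is no exact cover, then every $w\ge0$ supported on at most $T$ rows satisfies $\|w\|_1\le K^2\|A^{\top}w\|_1$.*

*Proof.* View $w$ as a measure on each group, and let $W$ be the largest mass of a group. The number $\Delta=\|A^\top w\|_1$ is the sum, over all links, of the $\ell_1$ distance between the two compared image measures. The links connect all the groups, so every group has mass at least $W-\Delta$. Put $\eta=\Delta+\zeta W$.

For each node $v$ we construct a measure $\mu_v$ on the subset sums of the leaves below $v$. It has support of size at most $T$ and mass at most $W$. Its *error* $e_v$ is the average, over $(p,p')$, of the $\ell_1$ distance between $(h_p,h_{p'})\mu_v$ and the output measure of $v$ at $(p,p')$. At a leaf we take $w$ itself, and the error is zero.

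Let $v$ be an inner node whose children have error at most $e$. In the group $(v,p,p')$, decode $a$ at $p$ and $a'$ at $p'$ with the measure of the left child. Decode $b$ and $b'$ likewise with that of the right child. Call a row *good* if $a,a'$ decode to the same polynomial and are its images, and the same holds for $b,b'$. By (3) and the links of the first kind, the rows that are not good have average mass at most
$$2(\Delta+e+2\zeta W)\le\beta:=2e+4\eta.$$

Let $\nu_{p,p'}$ be the image of the measure on this group under the sum of the decodings of $a$ and $b$. Define $\nu'_{p,p'}$ in the same way from $a'$ and $b'$. The two maps agree on good rows, so $\mathbb E\|\nu_{p,p'}-\nu'_{p,p'}\|_1\le2\beta$. The links of the second kind give $\|\nu'_{p,p'}-\nu_{p',p''}\|_1\le\Delta$.

Let $u,u',p,p'$ be independent and uniform. Passing from $(u,u')$ through $(u',p)$ to $(p,p')$ gives
$$\mathbb E\|\nu_{u,u'}-\nu_{p,p'}\|_1\le4\beta+2\Delta.$$
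Fix $u,u'$ for which this bound holds on average over $p,p'$, and put $\mu_v=\nu_{u,u'}$. By linearity, the output of a good row is the image of its decoded sum under $(h_p,h_{p'})$. Therefore
$$e_v\le6\beta+2\Delta\le12e+26\eta.$$
The tree has depth $\log_2n$, so the error at the root is at most $3n^4\eta$.

Every output of the root has first entry $h_p(U)$. Every subset sum differs from $U$, and so agrees with it at fewer than $n$ points $p$. Hence
$$W-\Delta\le3n^4(\Delta+\zeta W)+Wn/q.$$
This gives $W\le8n^4\Delta\le K\Delta$, and finally $\|w\|_1\le KW\le K^2\Delta$. $\square$

**Theorem 11.** *Unless NP = RP there is no monotone selector, for any $\varepsilon$ and $c$.*

*Proof.* Run the selector on the examples defined by $A$. Here $N$ is polynomial in $n$, so $\ln^cN\le K$. Let $V$ be the set of rows whose variables are selected. Accept if the output obeys the size bound and the linear program
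$$\|z\|_\infty\le1,\qquad(Az)_f\ge K^{-2}\quad(f\in V)$$
is infeasible.

If there is no exact cover, Lemma 10 and the minimax theorem show that the program is feasible, so we never accept.

Whenever the program is feasible, multiply a solution by $K^3$ and round to the nearest integers. This gives $(Az)_f\ge K-K/2\ge2$ on $V$, and by Lemma 8 the selector has failed. So if an exact cover exists, we accept with probability at least $1/2$. $\square$

A vote of size $k^{2-\varepsilon}\operatorname{polylog}(mN)$ that is consistent with sufficiently many random examples, $m=\operatorname{poly}(k,\ln N)$, has error at most $1/4$ with high probability. This follows from the count of votes used in Theorem 6. An efficient algorithm for finding such votes would thus give a selector. It is ruled out under ETH, and for nonnegative weights it is ruled out unless NP = RP.

**Conclusion:** Under ETH, AdaBoost is optimal for majorities in the same sense in which greedy covering is optimal for disjunctions. Between the two, one-sidedness lowers the achievable size to $8r(k-r)\ln m$ and no further. We have not determined the constant for bounded $r\ge2$. It also remains open whether the sharp constant, or Theorem 9 for arbitrary classifiers, follows from NP $\ne$ RP alone.
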